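\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Mean curvature flow as the bias of mean shift]{Mean curvature flow as the bias of mean shift under isotropic Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $Y=X+\xi$, where $X$ is uniform on a smooth closed $d$-dimensional submanifold $\M\subset\bR^D$ of reach at least $\tau$ and $\xi\sim\mathcal N(0,\sigma^2I_D)$. For fixed $\M$ and $\sigma\to0$, density-based fits are known to be displaced along the mean curvature vector. We show that the displacement follows the full nonlinear mean curvature flow $\M_t$, even when it is comparable to the reach. Put $k=D-d$. If $d\sigma^2\le(1-\delta)\tau^2$ and $k\sigma^2\le c\tau^2$, then the population mean shift iteration carries the high-density region of $Y$ to $\M_{\sigma^2/2}$ at a geometric rate, up to Hausdorff error
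\[
C\,d\min\{d,k\}\,\sigma^4/\tau^3 .
\]
The constants depend only on $\delta$, and not on either dimension or on derivatives of the curvature. Spheres and Veronese manifolds attain this error, and the threshold $d\sigma^2=\tau^2$ cannot be raised. Beyond the threshold, as long as $k\sigma^2$ is small relative to $\tau^2$, we prove two-sided Gaussian bounds for the density near the level set flow, which hold through singularities. We also give a finite-sample version of the convergence theorem.
\end{abstract}

\maketitle

\section{Introduction}

A standard way to fit a manifold to noisy data is to follow the density uphill. The mean shift iteration \cite{FH} does this by repeatedly replacing a point with a weighted average of nearby observations. It does not find the latent manifold, because averaging pulls a curved set inward. Li and Yao \cite{LY} computed the leading term of this pull, obtained the mean curvature vector, and interpreted it as one step of a discrete mean curvature flow.

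We ask whether that interpretation is literally true. Is the fitted set the solution of the nonlinear flow, even when the noise is too large for a first-order expansion? For uniform sampling and Gaussian noise we prove that it is, up to an explicit error. We also determine the noise level at which the fit can collapse when the codimension is small relative to the dimension.

\subsection{Geometric intuition}
Take a sphere of radius $\tau$ and large dimension $d$, with $d\sigma^2=0.96\tau^2$. The first-order formula predicts a fitted radius of $\tau-d\sigma^2/(2\tau)=0.52\tau$. Mean curvature flow at time $\sigma^2/2$ has radius $(\tau^2-d\sigma^2)^{1/2}=0.2\tau$. The modes of the noisy density lie at the second radius, up to $O(\tau/d)$.

The reason is not special to spheres. Adding noise runs the ambient heat equation for time $\sigma^2/2$. On a mean curvature flow, the intrinsic and ambient heat operators differ only by the second derivatives in the $D-d$ normal directions. These matter little when the noise is small, and also when there are few normal directions. The difficulty is to turn this fact about test functions into a statement about the gradient of the density, without losing factors of $d$.

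\subsection{Current results on the curvature bias}
Genovese et al.\ \cite{GPVW} placed a density ridge within $O(\sigma^2\log(1/\sigma))$ of $\M$. Yao et al.\ \cite{YSLY} reached the same order by two local averages. The estimator of Fefferman et al.\ \cite{FILN} has error $Cd\sigma^2/\tau$ when $\sigma\sqrt D\le cd^{-C}\tau$, where $D$ may be replaced by a reduced dimension. Their later work \cite{FILN2} allows large noise by using the convex hull, under an exposedness assumption.

The score expansion of \cite{LY} identifies the bias on a fixed $C^3$ manifold as $\frac d2H\sigma^2+O(\sigma^3)$, where $H$ is the normalized mean curvature vector. Qiao and Yao \cite{QY} obtain this leading term for the log-density ridge of a fixed $C^2$ manifold, with remainder $o(\sigma^2)$ and nonuniform sampling. Brosse and Dalalyan \cite{BD} give density expansions that allow boundaries. These are all expansions as $\sigma\to0$ with the manifold and the dimensions held fixed. They do not describe the regime $d\sigma^2\asymp\tau^2$.

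In geometric analysis, mean curvature flow is approximated by many short diffusion steps, each followed by a nonlinear correction \cite{MBO,ERT}. Here there is only one diffusion step, and it can span almost the whole lifetime of the flow.

\subsection{Main results}
Let $\M\subset\bR^D$ be a compact $C^\infty$ submanifold without boundary, of dimension $1\le d<D$ and reach at least $\tau$. Smoothness is used only qualitatively. Let $p_\sigma$ be the density of $Y=X+\xi$, where $X$ is uniform on $\M$ and $\xi\sim\mathcal N(0,\sigma^2I_D)$ is independent of $X$. Put
\[
k=D-d,\qquad m=\min\{d,k\},\qquad t=\sigma^2/2 .
\]
The population mean shift map is
\[
F_\sigma(z)=z+\sigma^2\nabla\log p_\sigma(z)=\bE[X\mid Y=z],
\]
and $F_\sigma^n$ is its $n$th iterate. Let $\M_s$ be the mean curvature flow with $\M_0=\M$ and velocity $\mathbf H=d\,H$.

\begin{thm}\label{thm:main}
For each $\delta\in(0,1)$ there are constants $c_0,c_1,c,C>0$, depending only on $\delta$, with the following property. Suppose that
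\begin{equation}\label{eq:regime}
d\sigma^2\le(1-\delta)\tau^2,\qquad k\sigma^2\le c_0\tau^2 .
\end{equation}
Then $\M_t$ is smooth, is isotopic to $\M$, and has reach at least $(\tau^2-(d+4m)\sigma^2)^{1/2}$. For every set $\U$ with $\M_t\subset\U\subset\{z:\dist(z,\M_t)\le c_1\tau\}$ and every $n\ge0$,
\begin{equation}\label{eq:main}
\dist_H\bigl(F_\sigma^n(\U),\M_t\bigr)\le(1-c)^n\tau+C\,\frac{dm\,\sigma^4}{\tau^3}.
\end{equation}
One may take $\U=\{p_\sigma\ge e^{-C_0k}\max p_\sigma\}$, where $C_0$ is an absolute constant. If $d\sigma^2\le c_0\tau^2$, then \eqref{eq:main} also holds whenever $\M\subset\U\subset\{z:\dist(z,\M)\le c_1\tau/2\}$.
\end{thm}

\begin{rem}
(1) The bias itself can be of order $d\sigma^2/\tau$. The last term in \eqref{eq:main} is smaller by the factor $m\sigma^2/\tau^2$. For fixed $d$ it is of fourth order, uniformly over manifolds of reach at least $\tau$ and over the values of $D$ allowed by \eqref{eq:regime}. For $d\sigma^2\asymp\tau^2$ it is $O(\tau k/d)$.

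(2) Section \ref{sec:examples} shows that this term is attained for $m=1$ and for $m=d$. It also shows that mean shift collapses a sphere to its center when $d\sigma^2\ge\tau^2$.
\end{rem}

For larger noise the flow may become singular before time $t$. Let $u(z)$ be the value at $(z,t)$ of the Ambrosio--Soner level set solution with initial value $\dist(\cdot,\M)$; see Section \ref{sec:flow}. Its zero set continues $\M_t$ through singularities. Normalize the density by
\[
\Theta_\sigma(z)=\Vol(\M)(2\pi\sigma^2)^{k/2}p_\sigma(z)
=(2\pi\sigma^2)^{-d/2}\int_\M e^{-\|x-z\|^2/(2\sigma^2)}\,d\mathrm{vol}(x).
\]

\begin{thm}\label{thm:density}
Suppose that $\sigma\sqrt k\le\tau/8$, and put $\Lambda=1+2d\sigma^2/\tau^2$. For every $z\in\bR^D$,
\[
\Theta_\sigma(z)\le2\Lambda^{k/2}\exp\Bigl(-\frac{(u(z)-3\sigma\sqrt k)_+^2}{2\sigma^2}\Bigr).
\]
If $u(z)+\sigma\sqrt k\le\tau/24$, then also
\[
\Theta_\sigma(z)\ge\frac12\exp\Bigl(-\frac{36\Lambda\,(u(z)+\sigma\sqrt k)^2}{\sigma^2}\Bigr).
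\]
\end{thm}

In fixed dimension the density decays like a Gaussian in $\dist(z,\M)$. Theorem \ref{thm:density} says that a similar description holds uniformly in $d$, for bounded $\Lambda$, once the distance function is evolved by mean curvature. For hypersurfaces, Theorem \ref{thm:profile} gives an asymptotic formula near the flow.

\subsection{Main contribution}
The contribution is to identify the fitted set with the flow itself, with constants free of both dimensions. The proof has three parts.

\textbf{Control of the flow.} We bound the reach of $\M_s$ from below by the reach of $\M$, in any codimension. This uses the evolution equation in \cite{AB} and a two-point argument in the spirit of \cite{An}.

\textbf{Control of the posterior.} The function $\Theta_\sigma$ is the Gaussian area of \cite{Hu,CM}, so Huisken's monotonicity formula bounds it from below on $\M_t$. A computation in normal coordinates, related to that of \cite{Br}, bounds it from above. Together they transfer Gaussian concentration to the law of $X$ given $Y=z$.

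\textbf{An identity for the score.} An integration by parts on $\M$ compares this law with the ambient Gaussian. We write its error as a product of two small fluctuations. The idea of concentrating a Stein kernel comes from \cite{Ch,NP}.

We work with untruncated Gaussian kernels, for which the relation between local averages and the score is exact. No estimate from \cite{LY} is used.

\subsection{Organization}
Section 2 collects the geometric and probabilistic tools. Section 3 studies the noisy density and the posterior. Sections 4 and 5 treat mean shift at the population and sample levels. Section 6 gives the extremal examples, Section 7 concludes, and Section 8 contains the proofs.

\section{Preliminaries}

\subsection{Notations}
From now on we scale so that $\tau=1$, except in the examples of Section \ref{sec:examples}. We write
\[
R=\sigma\sqrt d,\qquad \varepsilon_\sigma=dm\sigma^4=mR^2\sigma^2,\qquad \tau_s=(1-2(d+4m)s)^{1/2}.
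\]
Norms of linear and multilinear maps are operator norms unless marked $\HS$. For a measure $\mu$ we write $\mu(g)=\int g\,d\mu$. Constants $c,C$ are absolute, except that they may depend on $\delta$ when \eqref{eq:regime} is assumed. We take $c_0\le\delta/128$, so that \eqref{eq:regime} gives $\tau_t^2\ge\delta/2$.

\subsection{Geometric quantities of submanifolds}
Let $P_x$ and $Q_x$ be the orthogonal projections onto the tangent and normal spaces at $x$. Let $\Pi$ be the second fundamental form, $\mathbf H=\tr\Pi$, and $S_w=\langle\Pi,w\rangle$ the shape operator. Federer's formula \cite{Fe} is
\begin{equation}\label{eq:federer}
\frac1{\operatorname{reach}(\M)}=\sup_{x\ne x'\in\M}\frac{2\|Q_x(x'-x)\|}{\|x'-x\|^2}.
\end{equation}
It gives $\|\Pi\|\le1$. Since $\Pi(e,\cdot)$ has rank at most $m$, we have $\|\Pi\|_\HS^2\le dm$. Also $\|S_w\|_\HS^2\le d\|w\|^2$. The nearest point projection $\pi$ is $2$-Lipschitz on the tube of radius $1/2$ \cite{Fe}.

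\begin{lem}\label{lem:angle}
Let $\M',\M''$ be closed $d$-dimensional submanifolds of reach at least $1/2$, and let every point of $\M'$ lie within $h^2$ of $\M''$, where $h\ge0$. Then $\|Q'_x-Q''_y\|\le C(h+\|x-y\|)$ for all $x\in\M'$ and $y\in\M''$.
\end{lem}

We need the dimension-free form of Whitney's extension theorem.

\begin{lem}[\cite{We,ALM}]\label{lem:wells}
Let $E\subset\bR^D$, and let $V:E\to\bR^D$ be $L$-Lipschitz with $|\langle V(x),x'-x\rangle|\le L\|x'-x\|^2$ on $E$. Then there is $g\in C^1(\bR^D)$ with $g=0$ and $\nabla g=V$ on $E$, and with $\Lip\nabla g\le CL$ for an absolute constant $C$.
\end{lem}

\subsection{Mean curvature flow}\label{sec:flow}
The smooth flow exists as long as its second fundamental form stays bounded \cite{AB}.

\begin{lem}\label{lem:reach}
For $0\le s<1/(2d+8m)$, the flow $\M_s$ is smooth and embedded, and has reach at least $\tau_s$.
\end{lem}

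Let $\square=\frac d{ds}-\Delta_{\M_s}$ be the heat operator along the flow. For a function $v$ on $\bR^D\times[0,t]$, the terms containing $\mathbf H$ cancel and
\begin{equation}\label{eq:box}
\square v=\partial_sv-\tr(P_x\nabla^2v).
\end{equation}
For $y\in\M_t$, the heat kernel of $\square$ gives probability measures $\nu_s$ on $\M_s$ such that
\begin{equation}\label{eq:duhamel}
v(y,t)=\nu_s(v(\cdot,s))+\int_s^t\nu_{s'}(\square v)\,ds',\qquad 0\le s<t .
\end{equation}

\begin{lem}\label{lem:kernel}
Assume \eqref{eq:regime} and let $y\in\M_t$.
\begin{enumerate}
\item[(a)] $\nu_s(\|x-y\|^2)\le R^2$ and $\nu_0(e^{\|x-y\|^2/(4\sigma^2)})\le2^{d/2}$.
\item[(b)] If $g$ or $\nabla g$ is Lipschitz, then
\[
e^{t\Delta}g(y)-\nu_0(g)=\int_0^t\nu_s\bigl(\tr(Q_x\nabla^2e^{s\Delta}g)\bigr)\,ds .
\]
The absolute value is at most $\min\{\sigma\sqrt k\Lip g,\ k\sigma^2\Lip\nabla g\}$.
\item[(c)] If $e$ is a unit normal to $\M_t$ at $y$, then $\nu_0(\|Q_xe\|^2)\ge\tau_t^2$.
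\end{enumerate}
\end{lem}

The level set equation is $\partial_sU=\mathcal F(\nabla U,\nabla^2U)$, where $\mathcal F(p,A)$ is the sum of the $d$ smallest eigenvalues of the quadratic form $A$ on $p^\perp$. We use three facts from \cite[Sections 2--3]{AS}. Uniformly continuous initial data have a unique uniformly continuous viscosity solution. Uniformly continuous sub- and supersolutions obey the comparison principle. For the initial value $\dist(\cdot,\M)$, the zero set agrees with the smooth embedded flow while the latter exists. When $k=1$, any continuous function of a solution is again a solution \cite{ES}.

\begin{lem}\label{lem:levelset}
If $U$ is the level set solution with Lipschitz initial value $g$, then
\[
\sup|U(\cdot,t)-e^{t\Delta}g|\le\min\{\sigma\sqrt k\Lip g,\ k\sigma^2\Lip\nabla g\}.
\]
Under \eqref{eq:regime}, we also have $u(z)\ge c\min\{\dist(z,\M_t),1\}$ for all $z$.
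\end{lem}

\subsection{Probability preliminaries}
Let $\gamma_z=\mathcal N(z,\sigma^2I_D)$, so that $\gamma_z(g)=e^{t\Delta}g(z)$. A $1$-Lipschitz function exceeds its $\gamma_z$-mean by $s$ with probability at most $e^{-s^2/(2\sigma^2)}$. Let $h$ be a $1$-Lipschitz map into $\bR^k$, or into the symmetric $k\times k$ matrices with the operator norm. A union bound over a $1/4$-net of the unit sphere of $\bR^k$ gives
\begin{equation}\label{eq:conc}
\|h-\gamma_z(h)\|_{L^p(\gamma_z)}\le C\sigma\sqrt{k+p},\qquad p\ge2 .
\end{equation}
For independent standard Gaussian vectors $G,G'$ and a vector-valued $C^1$ map $h$, Pisier's inequality \cite{Pi} states that
\begin{equation}\label{eq:pisier}
\|h(\sigma G)-\bE h(\sigma G)\|_{L^p}\le\tfrac\pi2\sigma\|Dh(\sigma G)G'\|_{L^p}.
\end{equation}

The Ornstein--Uhlenbeck semigroup and resolvent centered at $z$ are
\[
T_rh(x)=\bE h\bigl(z+r(x-z)+\sigma\sqrt{1-r^2}\,G\bigr),\qquad \cJ h=\int_0^1T_rh\,dr .
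\]
The operator $\cJ$ multiplies Hermite polynomials of degree $j$ by $1/(1+j)$. Thus it is self-adjoint on $L^2(\gamma_z)$, preserves means, and satisfies
\begin{equation}\label{eq:J}
\|\gamma_z(h)\|^2\le\gamma_z\langle h,\cJ h\rangle\le\gamma_z(\|h\|^2).
\end{equation}
It does not increase sup norms or Lipschitz constants. Moreover, $\Cov_{\gamma_z}(f,g)=\sigma^2\gamma_z\langle\cJ\nabla f,\nabla g\rangle$; see \cite{NP}.

\section{The noisy density and the posterior}

\subsection{Comparison with the ambient Gaussian}
Let $\mu_z$ be the law of $X$ given $Y=z$. Its density on $\M$ is proportional to $e^{-\|x-z\|^2/(2\sigma^2)}$. Define the normal field
\[
W(x)=\sigma^2\mathbf H_x+Q_x(x-z).
\]

\begin{lem}\label{lem:tube}
There is an absolute constant $C_0\ge1$ such that the following hold whenever $\sigma\sqrt k\le1/8$. Put $\lambda=C_0mR^2$ and $\cE=2\lambda-\log\Theta_\sigma(z)$.
\begin{enumerate}
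\item[(a)] $\Theta_\sigma\le e^\lambda$, and $\|F_\sigma(z)-z\|^2\le2\sigma^2(\lambda-\log\Theta_\sigma(z))$.
\item[(b)] $\mu_z(\|W\|^2)\le C\sigma^2\cE\,(\Lambda+\sigma^2\cE)$.
\item[(c)] Let $P_0$ be any orthogonal projection of rank $d$. There is a pair $(X,Z)$ with $X\sim\mu_z$, $\|Z-X\|\le2\sigma\sqrt k$ and $\|P_0(Z-X)\|\le2\sigma\sqrt m$, such that the law of $Z$ has density at most
\[
2\min\{e^{mR^2},\Lambda^{k/2}\}/\Theta_\sigma(z)
\]
with respect to $\gamma_z$. In particular, $\|f(Z)\|_{L^2}\le4\|f\|_{L^{2+\cE}(\gamma_z)}$ for every $f$.
\item[(d)] For $h$ as in \eqref{eq:conc}, $\|h-\gamma_z(h)\|_{L^2(\mu_z)}\le C\sigma\sqrt{k+\cE}$.
\end{enumerate}
\end{lem}

These bounds are useful where $\Theta_\sigma$ is not too small, and this is the case near the flow.

\begin{lem}\label{lem:lower}
Under \eqref{eq:regime}, $\Theta_\sigma\ge1$ on $\M_t$, and for all $z$,
\[
\log\Theta_\sigma(z)\ge-\lambda-\dist(z,\M_t)^2/\sigma^2 .
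\]
\end{lem}

\subsection{An exact identity}

\begin{lem}\label{lem:stein}
Let $g:\bR^D\to\bR$ have Lipschitz gradient. Then $\cJ\nabla g$ is $C^1$, $\|\nabla\cJ\nabla g\|\le\Lip\nabla g$, and
\begin{equation}\label{eq:stein}
\mu_z(g)=\gamma_z(g)+\mu_z\langle W,\cJ\nabla g\rangle-\sigma^2\mu_z\bigl(\tr(Q_x\nabla\cJ\nabla g)\bigr).
\end{equation}
In particular, $F_\sigma(z)-z=\mu_z(W)$.
\end{lem}

We will apply \eqref{eq:stein} to functions that vanish on $\M$. The flow then controls $\gamma_z(g)$, and the identity can be solved for the normal part of $\mu_z(W)$.

\subsection{The density of a noisy hypersurface}
The next result permits singularities before time $t$.

\begin{thm}\label{thm:profile}
Let $k=1$, $K\ge1$, $R\le K$ and $\sigma\le c_K$. There is a function $a\ge1$ on $\bR^D$ with $\Lip(a^{-2})\le C$ such that, wherever $u(z)\le K\sigma$, we have $a(z)\le C_K$,
\[
\Theta_\sigma(z)=a(z)\exp\Bigl(-\frac{a(z)^2u(z)^2}{2\sigma^2}\Bigr)\bigl(1+O_K(\sigma)\bigr),
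\]
and $\|F_\sigma(z)-z\|\le C_K(u(z)+\sigma^2)$. The constants depend only on $K$.
\end{thm}

Thus mean shift moves every point of the level set flow by at most $C_K\sigma^2$, although the flow itself may have moved by a distance of order $d\sigma^2$.

\section{Population-level mean shift}

\subsection{Score expansion}
The following expansion is centered on the flow instead of on $\M$.

\begin{thm}\label{thm:score}
Assume \eqref{eq:regime}, with $c_0,c_1$ sufficiently small in terms of $\delta$. Let $\rho=\dist(z,\M_t)\le c_1$. Let $y$ be the point of $\M_t$ nearest to $z$, and $Q_y$ the normal projection of $\M_t$ at $y$. Then
\[
\|F_\sigma(z)-z\|^2\le C(\varepsilon_\sigma+\rho^2),
\]
and there is a symmetric operator $B_z$ on the normal space at $y$, with $cI\preceq B_z\preceq I$, such that
\begin{equation}\label{eq:score}
\bigl\|Q_y(F_\sigma(z)-z)+B_z(z-y)\bigr\|\le C(\varepsilon_\sigma+\rho^2).
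\end{equation}
\end{thm}

\subsection{Attraction to the flow}

\begin{cor}\label{cor:step}
After decreasing $c_1$ and then $c_0$, for every such $z$ and every $\alpha\in[0,1]$,
\[
\dist\bigl(z+\alpha(F_\sigma(z)-z),\M_t\bigr)\le(1-c\alpha)\rho+C\alpha\varepsilon_\sigma\le c_1 .
\]
In particular, every critical point of $p_\sigma$ within $c_1$ of $\M_t$ is within $C\varepsilon_\sigma$ of it.
\end{cor}

Theorem \ref{thm:main} follows by iteration and a degree argument.

\section{Sample-level mean shift}

Given independent copies $y_1,\dots,y_N$ of $Y$ and a bandwidth $r>0$, set
\[
\widehat F(z)=\frac{\sum_je^{-\|y_j-z\|^2/(2r^2)}\,y_j}{\sum_je^{-\|y_j-z\|^2/(2r^2)}},\qquad
\varsigma^2=\sigma^2+r^2,\qquad\alpha=r^2/\varsigma^2 .
\]
The map $\widehat F$ uses neither $\sigma$ nor $d$.

\begin{thm}\label{thm:sample}
Assume \eqref{eq:regime} with $\varsigma$ in place of $\sigma$, and write $\M'=\M_{\varsigma^2/2}$. Let $0<\beta<1$, $0<\omega\le\varsigma$ and $C(\varepsilon_\varsigma+\omega)\le\rho\le c_1$. Put
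\[
L=1+C_0md\varsigma^2+\frac{\rho^2}{\varsigma^2},\qquad
q=\frac{\alpha^{D/2}(2\pi\varsigma^2)^{d/2}e^{-L}}{\Vol(\M)},\qquad
\theta=\frac{r\omega}{6\varsigma^2\sqrt L}.
\]
Suppose that
\[
N\ge\frac C{q\theta^2}\Bigl(D\log\frac{C\operatorname{diam}\M}{rq\theta}+\log\frac1\beta\Bigr).
\]
Then, with probability at least $1-\beta$, for all $n\ge0$ and all sets $\U$ with $\M'\subset\U\subset\{z:\dist(z,\M')\le\rho\}$,
\[
\dist_H\bigl(\widehat F^n(\U),\M'\bigr)\le(1-c\alpha)^n\rho+C(\varepsilon_\varsigma+\omega).
\]
\end{thm}

\begin{rem}
Fix $\M$, let $r\asymp\sigma\to0$, and take for $\U$ a tube of radius $C\sigma$ around $\M$, as in \cite{LY}. Then $N\asymp\sigma^{-d-6}\log(1/\sigma)$ observations and $O(\log(1/\sigma))$ iterations recover $\M_{(\sigma^2+r^2)/2}$ with error $O(\sigma^4)$ and probability at least $1-\sigma$.
\end{rem}

\section{Extremal examples}\label{sec:examples}

\begin{prop}\label{prop:sharp}
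\leavevmode
\begin{enumerate}
\item[(a)] Let $\M$ be the unit sphere $S^d$. If $d\sigma^2\ge1$, every orbit of $F_\sigma$ converges to the origin. If $d\sigma^2<1$, every nonzero fixed point of $F_\sigma$ is at distance at least $d\sigma^4/6$ from $\M_t$.
\item[(b)] Let $d\ge2$, and let $\M$ be the Veronese embedding of $\mathbb{RP}^d$ in the unit sphere. Its reach lies in $[2^{-1/2},1]$, and $m=d$. As $\sigma\to0$, there are fixed points of $F_\sigma$ that approach $\M$ and have distance at least $(1+o(1))d^2\sigma^4/16$ from $\M_t$.
\end{enumerate}
\end{prop}

Limit points of mean shift orbits are fixed points. These examples therefore bound the left side of \eqref{eq:main} from below as $n\to\infty$, when $\U$ is the full tube.

\section{Conclusion}

Under \eqref{eq:regime}, the bias of mean shift is mean curvature flow for time $\sigma^2/2$, up to $O(dm\sigma^4/\tau^3)$. A kernel bandwidth $r$ adds $r^2/2$ to the time. When $k=o(d)$, the critical noise level over manifolds of reach at least $\tau$ is asymptotically $\tau/\sqrt d$.

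The results have limits. They identify the bias and do not remove it. They assume uniform sampling, and the sample size is exponential in the dimension. We do not claim that the condition on $k\sigma^2$ is necessary. Beyond the critical noise level we describe the density, but we prove no convergence theorem for the iteration.

\section{Proofs}

\subsection{Proofs of Section 2}

\begin{proof}[Proof of Lemma \ref{lem:angle}]
We may assume that $\ell=h+\|x-y\|\in(0,1]$. Follow a geodesic of $\M'$ from $x$ with unit velocity $v$ for time $\ell$, ending at $x'$. Then $\|x'-x-\ell v\|\le\ell^2$. Both $x$ and $x'$ are within $\ell^2$ of points of $\M''$ at distance at most $3\ell$ from $y$. By \eqref{eq:federer}, $\|Q_y''(x'-x)\|\le C\ell^2$, and so $\|Q''_yP'_x\|\le C\ell$. Since the dimensions agree, this norm equals $\|Q'_x-Q''_y\|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reach}]
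In orthonormal frames, with the metric connection in time, the evolution equation of \cite{AB} reads
\begin{align*}
(\nabla_s-\Delta)\Pi_{ij}=\sum_{p,q}\bigl(&\langle\Pi_{ij},\Pi_{pq}\rangle\Pi_{pq}+\langle\Pi_{iq},\Pi_{qp}\rangle\Pi_{pj}\\
&+\langle\Pi_{jq},\Pi_{qp}\rangle\Pi_{pi}-2\langle\Pi_{ip},\Pi_{jq}\rangle\Pi_{pq}\bigr).
\end{align*}
Let $\kappa(s)$ be the maximum of $\langle\Pi(e,e),w\rangle$ over unit tangent $e$ and unit normal $w$. It equals $\max\|\Pi\|$. At a maximizer, $\Pi(e,e)=\kappa w$ and $S_we=\kappa e$. The corresponding component of the right side is therefore at most
\[
\kappa\|S_w\|_\HS^2+4\kappa\|\Pi(e,\cdot)\|_\HS^2\le(d+4m)\kappa^3 .
\]
The maximum principle gives $\kappa(s)\le1/\tau_s$, so the flow exists on the stated interval.

Fix $\theta>1$ with $\theta d<d+4m$. Let $Z(x,x',s)$ be the quotient in \eqref{eq:federer} for two points moving with the flow. We claim that $Z<\theta/\tau_s$. This holds initially. On a compact time interval it also holds in a fixed neighborhood of the diagonal, by the curvature bound. While it holds everywhere, the reach is bounded below, so pairs outside that neighborhood stay a definite distance apart. A failure would thus give a first time and distinct points with $Z=\theta/\tau_s$.

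At these points put $r=1/Z$, and let $w$ be the unit vector along $Q_x(x'-x)$. With $x'$ fixed, the function $\|x'-x-rw\|^2$ on the unit normal bundle attains its minimum $r^2$ at $(x,w)$. Since $r\kappa<1$, the differential of $(x,w)\mapsto x+rw$ has range $w^\perp$. Hence $x'-x=2rw$. The ratio $\|Q_x(x'-x)\|/\|x'-x\|$ is then at its maximum value $1$, so its time derivative is zero. As both points have speed at most $d/\tau_s$,
\[
\partial_sZ=\partial_s\frac2{\|x'-x\|}\le\frac{d\,\theta^2}{\tau_s^3}<\frac{(d+4m)\theta}{\tau_s^3}=\partial_s\frac\theta{\tau_s}.
\]
This is impossible at a first time of equality. Now let $\theta\downarrow1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
By \eqref{eq:box}, $\square\|x-y\|^2=-2d$, and
\[
v=(2t-s)^{-d/2}\exp\frac{\|x-y\|^2}{4(2t-s)}
\quad\text{satisfies}\quad
\square v=\frac{\|Q_x(x-y)\|^2}{4(2t-s)^2}\,v\ge0 .
\]
Part (a) follows from \eqref{eq:duhamel}.

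The identity in (b) is \eqref{eq:duhamel} for $v=e^{s\Delta}g$. For an orthogonal projection $Q$ of rank $k$, Gaussian integration by parts gives
\[
\tr(Q\nabla^2e^{s\Delta}g)(x)=(2s)^{-1/2}\,\bE\langle\nabla g(x+\sqrt{2s}\,G),QG\rangle .
\]
Together with $\|\nabla^2e^{s\Delta}g\|\le\Lip\nabla g$, this yields
\begin{equation}\label{eq:trace}
|\tr(Q\nabla^2e^{s\Delta}g)|\le\min\bigl\{\sqrt{k/(2s)}\Lip g,\ k\Lip\nabla g\bigr\}.
\end{equation}
Integrating in $s$ proves (b).

For (c), the function $\ell=\langle x,e\rangle$ has $\square\ell=0$, intrinsic gradient $P_xe$ and intrinsic Hessian $S_{Q_xe}$. The metric has time derivative $-2S_{\mathbf H}$, and the Gauss equation is $\operatorname{Ric}(v,v)=\langle S_{\mathbf H}v,v\rangle-\|\Pi(v,\cdot)\|_\HS^2$. Bochner's formula for $\|P_xe\|^2=1-\|Q_xe\|^2$ gives
\[
\square\|Q_xe\|^2=2\|S_{Q_xe}\|_\HS^2-2\|\Pi(P_xe,\cdot)\|_\HS^2\le2d\,\tau_s^{-2}\|Q_xe\|^2 .
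\]
Thus $\square(\tau_s^2\|Q_xe\|^2)\le0$, and \eqref{eq:duhamel} gives (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:levelset}]
Each value $\mathcal F(p,A)$ equals $\tr A-\tr(QA)$ for some orthogonal projection $Q$ of rank $k$. By compactness, so do the semicontinuous envelopes at $p=0$. Let $b(s)$ be the integral from $0$ to $s$ of the right side of \eqref{eq:trace}. Then $e^{s\Delta}g+b$ is a supersolution and $e^{s\Delta}g-b$ is a subsolution. Comparison proves the first claim.

For the second claim we quantify the distance barrier of \cite{AS}. Write $\varrho(z,s)=\dist(z,\M_s)$. Suppose that $0<\varrho<\tau_t/2$, and let $\kappa_i$ be the principal curvatures at the nearest point in the direction $\nabla\varrho$. On $(\nabla\varrho)^\perp$, the Hessian of $\varrho$ has the $d$ eigenvalues $-\kappa_i/(1-\varrho\kappa_i)$, and $k-1$ larger eigenvalues equal to $1/\varrho$. Also $\partial_s\varrho=-\sum\kappa_i$. Hence
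\[
\partial_s\varrho-\mathcal F(\nabla\varrho,\nabla^2\varrho)=\sum_i\frac{\varrho\kappa_i^2}{1-\varrho\kappa_i}\le\beta\varrho,\qquad\beta=2d/\tau_t^2 .
\]
Let $\chi$ be smooth and nondecreasing, zero near $0$, constant beyond $r_*=e^{-\beta t}\tau_t/4$, and at most the identity. Then $\chi(e^{-\beta s}\varrho)$ is a smooth subsolution on $\bR^D\times[0,t]$. Indeed, where $\chi'=0$ we also have $\chi''=0$. Comparison, with $\chi$ tending to $\min\{\cdot,r_*\}$, gives
\[
u(z)\ge e^{-\beta t}\min\{\varrho(z,t),\tau_t/4\}.
\]
Finally, $\beta t\le2/\delta$.
\end{proof}

\subsection{Proofs of Section 3 and Theorem \ref{thm:density}}

\begin{proof}[Proof of Lemma \ref{lem:tube}]
Let $\gamma_x^\perp=\mathcal N(0,\sigma^2Q_x)$. In the normal coordinates $x+w$, with $\|w\|\le1/2$, Lebesgue measure has Jacobian $\det(I-S_w)$. We have $-s-s^2\le\log(1-s)\le-s$ for $|s|\le1/2$. On this tube, therefore,
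\begin{equation}\label{eq:fiber}
\begin{gathered}
d\gamma_z=\Theta_\sigma(z)\,j_x(w)\,d\gamma_x^\perp(w)\,d\mu_z(x),\\
e^{-\langle W,w\rangle/\sigma^2-\|S_w\|_\HS^2}\le j_x(w)\le e^{-\langle W,w\rangle/\sigma^2}.
\end{gathered}
\end{equation}

\emph{Parts (a) and (b).} Let $\mathcal B$ be the normal ball of radius $1/4$. Markov's inequality and Gaussian concentration give $1-\gamma_x^\perp(\mathcal B)\le\min\{1/4,e^{-1/(128\sigma^2)}\}$. So $-\log\gamma_x^\perp(\mathcal B)\le C\sigma^2\le CmR^2$. By rotational symmetry, the conditional mean of $\|S_w\|_\HS^2$ on $\mathcal B$ is at most $\sigma^2\|\Pi\|_\HS^2\le mR^2$.

For $b\in\mathcal B$, translate $\mathcal B-b$ to $\mathcal B$ and apply Jensen's inequality. The terms linear in $w$ average to zero, so for a suitable $C_0$,
\[
\log\int_{\mathcal B-b}j_x\,d\gamma_x^\perp\ge-\lambda+\sigma^{-2}\bigl(\langle W,b\rangle-\tfrac\Lambda2\|b\|^2\bigr).
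\]
Choose $b=W/\Lambda$ if $\|W\|\le\Lambda/4$, and $b=W/(4\|W\|)$ otherwise. Since $\gamma_z$ has total mass one, \eqref{eq:fiber} gives
\[
\Theta_\sigma(z)\,\mu_z(e^\Psi)\le e^\lambda,\qquad
\Psi=\sigma^{-2}\min\Bigl\{\frac{\|W\|^2}{2\Lambda},\frac{\|W\|}8\Bigr\}.
\]
Hence $\Theta_\sigma\le e^\lambda$, $\mu_z(\Psi)\le\cE$ and $\mu_z(\Psi^2)\le C(1+\cE^2)$. Part (b) follows from $\|W\|^2\le2\Lambda\sigma^2\Psi+64\sigma^4\Psi^2$ and $\sigma^2\le\lambda\le\cE$.

Jensen's inequality for $\mu_z$ also gives
\begin{equation}\label{eq:jensen}
\log\Theta_\sigma(z')\ge\log\Theta_\sigma(z)+\frac{\langle F_\sigma(z)-z,z'-z\rangle}{\sigma^2}-\frac{\|z'-z\|^2}{2\sigma^2}.
\end{equation}
Taking $z'=F_\sigma(z)$ completes (a). This last step is Hamilton's gradient estimate \cite{Ha}.

\emph{Parts (c) and (d).} Let $K_x$ be the set of normal vectors with $\|w\|\le2\sigma\sqrt k$ and $\|P_0w\|\le2\sigma\sqrt m$. Write $\|S_w\|_\HS^2=\langle Aw,w\rangle$, so that $\tr A\le dm$ and $\|A\|\le d$. The measure $e^{-\langle Aw,w\rangle}d\gamma_x^\perp$ is $\det(I+2\sigma^2A)^{-1/2}$ times a centered Gaussian law with covariance at most $\sigma^2Q_x$. Since $\|P_0Q_x\|_\HS^2\le m$, Markov's inequality shows that this law gives $K_x$ mass at least $1/2$. By the symmetry of $K_x$,
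\[
I_x:=\int_{K_x}j_x\,d\gamma_x^\perp\ge\tfrac12\det(I+2\sigma^2A)^{-1/2}\ge\frac1{2\min\{e^{mR^2},\Lambda^{k/2}\}}.
\]
Given $X=x$, draw $w$ from $I_x^{-1}1_{K_x}j_x\,d\gamma_x^\perp$, and put $Z=X+w$. By \eqref{eq:fiber}, the density of $Z$ with respect to $\gamma_z$ is $1_{K_x}/(\Theta_\sigma(z)I_x)$. This gives the stated bound, which is at most $2e^\cE$. With $p=2+\cE$,
\[
\|f(Z)\|_{L^2}\le(2e^\cE)^{1/p}\|f\|_{L^p(\gamma_z)}\le4\|f\|_{L^p(\gamma_z)}.
\]
Part (d) follows from this bound, \eqref{eq:conc} and $\|Z-X\|\le2\sigma\sqrt k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
For $y\in\M_t$, Huisken's formula \cite{Hu}, which holds in any codimension, says that
\[
(4\pi(t-s))^{-d/2}\int_{\M_s}e^{-\|x-y\|^2/(4(t-s))}\,d\mathrm{vol}
\]
is nonincreasing in $s$. It equals $\Theta_\sigma(y)$ at $s=0$ and tends to $1$ as $s\uparrow t$. Thus $\Theta_\sigma(y)\ge1$, and Lemma \ref{lem:tube}(a) gives $\|F_\sigma(y)-y\|\le\sigma\sqrt{2\lambda}$. Now apply \eqref{eq:jensen} with base point the point $y$ nearest to $z$.
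\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stein}]
Put $\varphi=\int_0^1(T_rg-\gamma_z(g))\,dr/r$. Then $\nabla\varphi=\cJ\nabla g$. The Hessian $\nabla^2\varphi=\int_0^1rT_r\nabla^2g\,dr$ is continuous and has the stated bound. Moreover,
\[
\sigma^2\Delta\varphi-\langle x-z,\nabla\varphi\rangle=\gamma_z(g)-g .
\]
On $\M$ we have $\Delta_\M\varphi=\tr(P_x\nabla^2\varphi)+\langle\mathbf H,\nabla\varphi\rangle$. So the left side equals
\[
\bigl[\sigma^2\Delta_\M\varphi-\langle P_x(x-z),\nabla\varphi\rangle\bigr]+\sigma^2\tr(Q_x\nabla^2\varphi)-\langle W,\nabla\varphi\rangle .
\]
The bracket has $\mu_z$-mean zero by the divergence theorem. This proves \eqref{eq:stein}. The last claim is the case of linear $g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:density}]
Let $\varrho=\dist(\cdot,\M)$. Lemma \ref{lem:levelset} gives $|\gamma_z(\varrho)-u(z)|\le\sigma\sqrt k$. Lemma \ref{lem:tube}(c) gives
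\[
\Theta_\sigma(z)\le2\Lambda^{k/2}\,\gamma_z\{\varrho\le2\sigma\sqrt k\}.
\]
Gaussian concentration for $\varrho$ proves the upper bound.

For the lower bound put $r=4(u(z)+\sigma\sqrt k)\le1/6$. By Markov's inequality, $\gamma_z\{\varrho\ge r\}\le1/4$. Consider a normal fiber on which $\|W\|\ge9\Lambda r/4$, and translate its ball $\{\|w\|<r\}$ by $-2rW/\|W\|$. The image lies in $\{r<\|w\|<3r\}$. By \eqref{eq:fiber}, the translation multiplies the Lebesgue density of the fiber measure by at least
\[
\exp\bigl((2r\|W\|-9\Lambda r^2/2)/\sigma^2\bigr)\ge1 .
\]
These fibers therefore contribute at most $1/4$ to $\gamma_z\{\varrho<r\}$, and the remaining fibers contribute at least $1/2$. On the remaining fibers, $j_x(w)\le e^{9\Lambda r^2/(4\sigma^2)}$ for $\|w\|<r$. Hence $1/2\le\Theta_\sigma(z)e^{9\Lambda r^2/(4\sigma^2)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:profile}]
Let $f_0$ be a signed distance to $\M$. Put $f=\psi(f_0)$, where $\psi$ is smooth and odd, $0\le\psi'\le1$, $\psi(s)=s$ on $[0,1/4]$, and $\psi$ is constant beyond $1/2$. Then $\|\nabla f\|\le1$ and $\|\nabla^2f\|\le C$. Define
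\[
\Xi=\langle\nabla f,\cJ\nabla f\rangle,\qquad a(z)^{-2}=\gamma_z(\Xi)=\sigma^{-2}\Var_{\gamma_z}f .
\]
Then $\Xi$ is $C$-Lipschitz and $a\ge1$. Also $a^{-2}$ is $C$-Lipschitz, because it is an average of functions $\langle\nabla f(z+h),\nabla f(z+h')\rangle$.

Fix $z$ with $u(z)\le K\sigma$, and let constants depend on $K$. If $U$ is the level set solution with initial value $f_0$, then $|U|$ and $\psi(U)$ are the solutions with initial values $|f_0|$ and $f$. By Lemma \ref{lem:levelset}, $v=\gamma_z(f)$ satisfies $|v|=u(z)+O(\sigma^2)$. The same lemma gives $\gamma_z(|f_0|)\le C\sigma$, and so $b=\gamma_z(\|\nabla f\|^2)\ge1/2$. Cauchy--Schwarz in the Hermite expansion of $\nabla f$ now yields
\[
a^{-2}\ge\frac{b^2}{b+\sigma^2\gamma_z(\|\nabla^2f\|_\HS^2)}\ge c .
\]
Theorem \ref{thm:density} gives $\cE\le C$. By \eqref{eq:conc} and Lemma \ref{lem:tube}, $\Xi-a^{-2}$ is $O(\sigma)$ in both $L^2(\gamma_z)$ and $L^2(\mu_z)$, and $W$ is $O(\sigma)$ in $L^2(\mu_z)$.

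Let $\phi_*$ and $\Phi_*$ be the density and distribution function of $\mathcal N(v,\sigma^2/a^2)$, and put
\[
\chi(s)=\frac{a^2\phi_*(0)}{\sigma^2\phi_*(s)}\bigl(1_{s>0}-\Phi_*(s)\bigr).
\]
This function jumps by $a^2/\sigma^2$ at $0$. Elsewhere $|\chi'|\le C\sigma^{-3}$ and $\sigma^2a^{-2}\chi'-(s-v)\chi=-\phi_*(0)$. By the coarea formula, the density of $f$ under $\gamma_z$ at $0$ is $\Theta_\sigma(z)/(\sqrt{2\pi}\sigma)$, and the conditional law there is $\mu_z$. Apply the covariance identity to $f$ and $\chi(f)$, after smoothing the jump. In the limit,
\[
\frac{\Theta_\sigma(z)}{\sqrt{2\pi}\,\sigma}\,a^2\mu_z(\Xi)=\phi_*(0)-\sigma^2\gamma_z\bigl(\chi'(f)(\Xi-a^{-2})\bigr)=\phi_*(0)+O(1).
\]
Since $a^2\mu_z(\Xi)=1+O(\sigma)$ and $v^2=u(z)^2+O(\sigma^3)$, the formula for $\Theta_\sigma$ follows.

Finally, write $W=w\nabla f$ on $\M$, with $w$ scalar. Identity \eqref{eq:stein} for $f$ gives $0=v+\mu_z(w\,\Xi)+O(\sigma^2)$, and hence $\mu_z(w)=-a^2v+O(\sigma^2)$. For a unit vector $e$, Lemma \ref{lem:tube}(d) gives
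\[
\langle F_\sigma(z)-z,e\rangle=\mu_z(w\,\partial_ef)=\mu_z(w)\gamma_z(\partial_ef)+O(\sigma^2).
\]
This proves the last bound.
\end{proof}

\subsection{Proofs of Section 4 and Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:score}]
Translate so that $y=0$. Let $P_0,Q_0$ be the tangent and normal projections of $\M_t$ there, with ranges $\mathsf T,\mathsf N$. Then $z\in\mathsf N$. Put $\eta^2=\varepsilon_\sigma+\rho^2\le c_0+c_1^2$. Lemmas \ref{lem:lower} and \ref{lem:tube} give
\begin{equation}\label{eq:eta}
\sigma^2\cE\le C\eta^2,\qquad\|W\|_{L^2(\mu_z)}\le C\eta,\qquad\|F_\sigma(z)-z\|\le C\eta .
\end{equation}
It remains to prove \eqref{eq:score}. Let $e$ be any unit vector in $\mathsf N$. We use different test functions according to whether $R\le R_0$, where $R_0$ is a small absolute constant.

\medskip\noindent\textbf{Case 1: $R\le R_0$.}
Here $\tau_t\ge1/2$, and the constants in \eqref{eq:eta} are absolute.

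\emph{The test function.} Each point moves by at most $R^2$ during the flow. Lemma \ref{lem:angle} gives, for $x\in\M_s$ and $0\le s\le t$,
\begin{equation}\label{eq:tilt}
\|Q_x-Q_0\|\le C(R+\|x\|),\qquad\|P_0Q_x\|_\HS^2\le Cm(R^2+\|x\|^2).
\end{equation}
Choose a small absolute $r_0$, and then $R_0$ much smaller. By \eqref{eq:federer} and \eqref{eq:tilt}, $\|Q_0(x-x')\|\le\frac12\|x-x'\|$ on $\M\cap B(0,r_0)$. So $P_0$ is a bi-Lipschitz open embedding of this set into $\mathsf T$. The set contains a point of norm at most $R^2$. Consequently the points lying over $\{\|a\|<r_0/4\}$ stay away from $\partial B(0,r_0)$, and by connectedness the image contains that ball.

Over the ball, $\M\cap B(0,r_0)$ is thus the graph of a smooth map into $\mathsf N$. Its second derivative is bounded by an absolute constant, because the $Q_x$-component of that derivative is given by $\Pi$. Multiply the map by a radial cutoff that equals one for $\|a\|\le r_1=r_0/8$. We obtain a compactly supported $\phi:\mathsf T\to\mathsf N$ with
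\[
\|\phi\|+\|D\phi\|+\|D^2\phi\|\le C,\qquad\|D\phi(a)\|\le C(R+\|a\|).
\]
Set $g(x)=\langle Q_0x-\phi(P_0x),e\rangle$. It vanishes on $\M\cap B(0,r_1)$, and $|g(x)|\le C\|x\|$ on the rest of $\M$.

\emph{Tails.} Lemma \ref{lem:tube}(a) at noise level $\sqrt2\sigma$ gives
\[
\mu_z\bigl(e^{\|x-z\|^2/(4\sigma^2)}\bigr)=2^{d/2}\,\frac{\Theta_{\sqrt2\sigma}(z)}{\Theta_\sigma(z)}\le2^{d/2}e^\cE\le e^{C(R^2+\eta^2)/\sigma^2}.
\]
By Jensen's inequality, $\mu_z(\|x\|^2)\le C(R^2+\eta^2)$. Take $R_0,c_0,c_1$ small relative to $r_1$. Then the last display and Lemma \ref{lem:kernel}(a) give
\begin{equation}\label{eq:tail}
(\mu_z+\nu_0)\bigl(\|x\|1_{\|x\|\ge r_1}\bigr)\le Ce^{-c/\sigma^2}\le C\sigma^4\le C\eta^2 .
\end{equation}

\emph{The identity.} The matrices $\nabla^2e^{s\Delta}g$ and $\nabla\cJ\nabla g$ have the form $P_0AP_0$ with $\|A\|\le C$. For such a matrix, $|\tr(Q_xP_0AP_0)|\le C\|P_0Q_x\|_\HS^2$. By \eqref{eq:tilt}, the last term of \eqref{eq:stein} is $O(m\sigma^2(R^2+\eta^2))=O(\eta^2)$. In the same way, Lemma \ref{lem:kernel} and \eqref{eq:tail} give $\gamma_0(g)=O(\eta^2)$. Also $\gamma_z(g)=\gamma_0(g)+\langle z,e\rangle$ and $\mu_z(g)=O(\eta^2)$.

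On $\M\cap B(0,r_1)$ the vector $W$ is normal to the graph, so $P_0W=-D\phi^\top Q_0W$. There we have
\[
\langle W,\cJ\nabla g\rangle=\langle Q_0W,\,e+h(P_0x)\rangle,\qquad h=D\phi\;\cJ(D\phi^\top e).
\]
Here $\cJ$ acts on functions on $\mathsf T$ as the resolvent centered at $0$. On the rest of $\M$, both sides are $O(\|x\|)$. So \eqref{eq:stein} and \eqref{eq:tail} give
\begin{equation}\label{eq:case1}
\langle z,e\rangle+\mu_z\langle Q_0W,\,e+h(P_0x)\rangle=O(\eta^2).
\end{equation}

\emph{Concentration of $h$.} The Gaussian mean of $h$ is $Ve$, where $V=\gamma_z(D\phi\,\cJ D\phi^\top)$. This operator is symmetric, and $0\preceq V\preceq CI$ by \eqref{eq:J}. Both factors of $h$ have norm at most $C(R+\|a\|)$ and bounded derivative. Hence $\|Dh(a)\|\le C(R+\|a\|)$. Moreover, $Dh(a)$ has rank at most $m$.

Take $(X,Z)$ from Lemma \ref{lem:tube}(c), and put $p=2+\cE$. By that lemma and \eqref{eq:pisier},
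\begin{align*}
\|h(P_0Z)-Ve\|_{L^2}&\le C\sigma\sqrt{m+p}\,(R+\sigma\sqrt p)\\
&\le C(\sigma\sqrt m+\eta)(R+\eta)\le C\eta .
\end{align*}
The last step uses $R\sigma\sqrt m=\sqrt{\varepsilon_\sigma}\le\eta$. Since $\|P_0(Z-X)\|\le2\sigma\sqrt m\le2R$, we also have
\[
\|h(P_0Z)-h(P_0X)\|_{L^2}\le C(R+\eta)\sigma\sqrt m\le C\eta .
\]
By \eqref{eq:eta} and Cauchy--Schwarz, we may replace $h$ by $Ve$ in \eqref{eq:case1}. Since $\mu_z(W)=F_\sigma(z)-z$ and $e$ is arbitrary,
\[
\|z+(I+V)Q_0(F_\sigma(z)-z)\|\le C\eta^2 .
\]
This is \eqref{eq:score} with $B_z=(I+V)^{-1}$.

\medskip\noindent\textbf{Case 2: $R>R_0$.}
Take $c_0\le R_0^2$. Then $k\le d$, and $k\sigma^2\le C\eta^2$. The right side of Lemma \ref{lem:tube}(d) is therefore at most $C\eta$.

\emph{The test function.} Let $\varrho=\dist(\cdot,\M)$, and extend the normal projection of $\M$ by
\[
\widetilde Q(x)=(1-2\varrho(x))_+\,Q_{\pi(x)}.
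\]
By Lemma \ref{lem:angle}, this field is $C$-Lipschitz in operator norm, and $0\preceq\widetilde Q\preceq I$. By \eqref{eq:federer} and Lemma \ref{lem:wells}, there is $g$ with $\Lip\nabla g\le C$ such that $g=0$ and $\nabla g=Q_xe$ on $\M$. Then $\|\nabla g-\widetilde Qe\|\le C\varrho$ everywhere.

Apply Lemma \ref{lem:tube}(d) first to $\varrho$, which vanishes on $\M$, and then to $\cJ\varrho$. This gives
\begin{equation}\label{eq:rho}
\gamma_z(\varrho)\le C\eta,\qquad\|\cJ\varrho\|_{L^2(\mu_z)}\le C\eta .
\end{equation}

\emph{Nondegeneracy.} Define two symmetric operators on $\mathsf N$:
\[
A_1=Q_0\,\gamma_z(\widetilde Q)\,Q_0,\qquad A_2=Q_0\,\gamma_z(\widetilde Q\,\cJ\widetilde Q)\,Q_0 .
\]
By \eqref{eq:J} and $\widetilde Q^2\preceq\widetilde Q$,
\begin{equation}\label{eq:order}
A_1^2\preceq A_2\preceq A_1 .
\end{equation}
Apply Lemma \ref{lem:kernel}(b) and (c) to the Lipschitz function $\langle\widetilde Qe,e\rangle$. For small $c_0,c_1$ we get
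\[
\langle A_1e,e\rangle\ge\tau_t^2-C(\sigma\sqrt k+\rho)\ge\delta/4 .
\]
So $A_1$ and $A_2$ have bounded inverses.

\emph{The identity.} Lemma \ref{lem:kernel}(b) gives $\gamma_0(g)=O(\eta^2)$. The Hessian of $e^{t\Delta}g$ is bounded, so by \eqref{eq:rho},
\[
\gamma_z(g)=\gamma_0(g)+\langle\gamma_z(\nabla g),z\rangle+O(\rho^2)=\langle A_1z,e\rangle+O(\eta^2).
\]
The last term of \eqref{eq:stein} is $O(k\sigma^2)$. Using \eqref{eq:eta} and \eqref{eq:rho} to replace $\nabla g$ by $\widetilde Qe$, we obtain
\begin{equation}\label{eq:case2}
\langle A_1z,e\rangle+\mu_z\langle W,\cJ(\widetilde Qe)\rangle=O(\eta^2).
\end{equation}

\emph{Concentration.} Put $e'=A_1^{-1}A_2e$ and $\zeta=\widetilde Q\,(\cJ(\widetilde Qe)-e')$. The field $\zeta$ is bounded by $C$ and is $C$-Lipschitz. The map $Q_0\zeta$ takes values in the $k$-dimensional space $\mathsf N$, and its Gaussian mean is $A_2e-A_1e'=0$. Lemma \ref{lem:tube}(d) gives
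\[
\|Q_0\zeta\|_{L^2(\mu_z)}\le C\eta,\qquad\|Q_0Q_xQ_0-A_1\|_{L^2(\mu_z)}\le C\eta .
\]
Outside an event of $\mu_z$-probability at most $C\eta^2$, we thus have $Q_0Q_xQ_0\succeq(\delta/8)I$ on $\mathsf N$. The two normal spaces have the same dimension, so in that case $\|Q_0w\|^2\ge(\delta/8)\|w\|^2$ for every $w$ normal to $\M$ at $x$. Since $\zeta$ is normal and bounded, it follows that $\|\zeta\|_{L^2(\mu_z)}\le C\eta$.

As $W$ is normal, $\langle W,\cJ(\widetilde Qe)\rangle=\langle W,e'\rangle+\langle W,\zeta\rangle$. The second term has mean $O(\eta^2)$ by \eqref{eq:eta}. Since $e$ is arbitrary, \eqref{eq:case2} becomes
\[
\|A_1z+A_2A_1^{-1}Q_0(F_\sigma(z)-z)\|\le C\eta^2 .
\]
This is \eqref{eq:score} with $B_z=A_1A_2^{-1}A_1$. Inverting \eqref{eq:order} gives $A_1\preceq B_z\preceq I$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:step}]
Let $z'=z+\alpha(F_\sigma(z)-z)$. Follow the geodesic of $\M_t$ from $y$ with velocity $P_y(z'-y)$ for unit time. This gives
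\begin{align*}
\dist(z',\M_t)&\le\|Q_y(z'-y)\|+C\|P_y(z'-y)\|^2\\
&\le(1-c\alpha)\rho+C\alpha(\varepsilon_\sigma+\rho^2),
\end{align*}
by Theorem \ref{thm:score}. Decrease $c_1$ to absorb the term in $\rho^2$. Since $\varepsilon_\sigma\le c_0$, decreasing $c_0$ makes the bound at most $c_1$. Critical points of $p_\sigma$ are fixed points of $F_\sigma$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:reach} gives the claims about $\M_t$, and the flow is the isotopy. Take $c_1<\tau_t$. By Corollary \ref{cor:step}, the tube of radius $c_1$ around $\M_t$ is invariant, and on it
\[
\dist(F_\sigma^n(z),\M_t)\le(1-c)^n+C\varepsilon_\sigma .
\]
Varying $\alpha$ in the corollary shows that $F_\sigma$, and hence $F_\sigma^n$, is homotopic to the identity within the tube. Let $\pi_t$ be the projection onto $\M_t$. Then $\pi_t\circ F_\sigma^n:\M_t\to\M_t$ has degree one modulo $2$ on each component, so it is onto. Every point of $\M_t$ is therefore the projection of a point of $F_\sigma^n(\U)$. This proves \eqref{eq:main}.

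We have $1\le\max\Theta_\sigma\le e^\lambda\le e^{C_0k}$, and $\Theta_\sigma\ge1$ on $\M_t$. So the stated superlevel set contains $\M_t$, and $\Theta_\sigma\ge e^{-C_0k}$ on it. Theorem \ref{thm:density} gives $u\le C\sigma\sqrt k$ there. By Lemma \ref{lem:levelset}, the set lies in the tube when $c_0$ is small.

Finally, if $R^2\le c_0$, each point moves by at most $CR^2\le c_1/2$ during the flow. The inclusion of $\M$ is then homotopic, within the tube, to a diffeomorphism onto $\M_t$. The same degree argument applies.
\end{proof}

\subsection{Proofs of Sections 5 and 6}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
Put $K_z=e^{-\|Y-z\|^2/(2r^2)}$ and $V_z=K_z(Y-z)/r$. Gaussian convolution gives
\[
\bE K_z=(2\pi r^2)^{D/2}p_\varsigma(z),\qquad r\,\bE V_z/\bE K_z=\alpha(F_\varsigma(z)-z).
\]
On the tube of radius $\rho$ around $\M'$, Lemmas \ref{lem:lower} and \ref{lem:tube}(a) give $\bE K_z\ge q$ and $\|\bE V_z\|\le2\sqrt L\,\bE K_z$.

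Both $K_z^2$ and $\|V_z\|^2$ are at most $K_z\le1$. By Bernstein's inequality in Hilbert space \cite{Pin}, each sample mean is within $\frac\theta4\bE K_z$ of its expectation, except with probability $2e^{-cNq\theta^2}$. Both functions are $1/r$-Lipschitz in $z$. The tube has an $rq\theta/8$-net with at most $(C\operatorname{diam}\M/(rq\theta))^D$ points. A union bound shows that, with probability at least $1-\beta$, both errors are at most $\theta\,\bE K_z$ throughout the tube. Since $\theta\le1/6$,
\[
\bigl\|\widehat F(z)-z-\alpha(F_\varsigma(z)-z)\bigr\|\le2\theta r(1+2\sqrt L)\le\alpha\omega .
\]
For $b\in[0,1]$, Corollary \ref{cor:step} now gives
\[
\dist\bigl(z+b(\widehat F(z)-z),\M'\bigr)\le(1-cb\alpha)\dist(z,\M')+Cb\alpha(\varepsilon_\varsigma+\omega).
\]
By the lower bound on $\rho$, all these maps preserve the tube. Iteration and the degree argument from the proof of Theorem \ref{thm:main} finish the proof.
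\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Orbits of $F_\sigma$ are bounded. By \eqref{eq:jensen}, each step increases $\log\Theta_\sigma$ by at least $\|F_\sigma(z)-z\|^2/(2\sigma^2)$. So every limit point of an orbit is a fixed point.

Both examples are minimal in the unit sphere, so $\Delta_\M x=-d\,x$ and $\M_t=\sqrt{1-d\sigma^2}\,\M$ for $d\sigma^2<1$. Let $z=be$ be a fixed point, with $0<b\le1$ and $\|e\|=1$, and put $\ell=\langle x,e\rangle$. The operator $\mathcal L=\sigma^2\Delta_\M+\langle z,\nabla_\M\,\cdot\,\rangle$ is symmetric for $\mu_z$, and
\[
\mathcal L\ell=-d\sigma^2\ell+b\|P_xe\|^2 .
\]
Since $\mu_z(\ell)=b$ and $\mu_z(\mathcal L\ell)=0$, we get $\mu_z(\|P_xe\|^2)=d\sigma^2$. With $Q'_x=Q_x-xx^\top$, this can be written as
\begin{equation}\label{eq:sphere}
1-d\sigma^2-b^2=\Var_{\mu_z}\ell+\mu_z(\|Q'_xe\|^2).
\end{equation}
Hence there is no nonzero fixed point when $d\sigma^2\ge1$. Otherwise, $\dist(z,\M_t)$ is at least half the right side of \eqref{eq:sphere}.

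On the sphere, $\mathcal L\ell=-d\sigma^2\ell+b(1-\ell^2)$ is a $3$-Lipschitz function of $\ell\in[-1,1]$. Therefore
\[
d\sigma^4=\sigma^2\mu_z(\|\nabla_\M\ell\|^2)=-\Cov_{\mu_z}(\ell,\mathcal L\ell)\le3\Var_{\mu_z}\ell ,
\]
which proves (a).

The Veronese manifold is $\{vv^\top:v\in S^d\}$, centered in the traceless symmetric matrices and scaled by $\sqrt{(d+1)/d}$. Before scaling, the quotient in \eqref{eq:federer} is identically $\sqrt2$, which gives the reach. After scaling, the sectional curvature is $d/(2d+2)$. By the Gauss equation, the trace-free form $\Pi'=Q'_x\Pi$ satisfies
\[
\|\Pi'\|_\HS^2=\frac{d(d-1)(d+2)}{2(d+1)}\ge\frac{d^2}4 .
\]
By symmetry, $F_\sigma$ preserves the line through each $e\in\M$. For small $\sigma$, Corollary \ref{cor:step} and the intermediate value theorem give a fixed point $be$ with $b\to1$. By Laplace's method, normal coordinates at $e$, divided by $\sigma$, converge under $\mu_z$ to a standard Gaussian vector $G$, with all moments. Thus
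\[
\sigma^{-4}\mu_z(\|Q'_xe\|^2)\longrightarrow\tfrac14\bE\|\Pi'(G,G)\|^2=\tfrac12\|\Pi'\|_\HS^2 .
\]
Together with \eqref{eq:sphere}, this proves (b).
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} L. Ambrosio and H. M. Soner. Level set approach to mean curvature flow in arbitrary codimension. \emph{J. Differential Geom.} 43 (1996), 693--737.
\bibitem{An} B. Andrews. Noncollapsing in mean-convex mean curvature flow. \emph{Geom. Topol.} 16 (2012), 1413--1418.
\bibitem{AB} B. Andrews and C. Baker. Mean curvature flow of pinched submanifolds to spheres. \emph{J. Differential Geom.} 85 (2010), 357--395.
\bibitem{ALM} D. Azagra, E. Le Gruyer and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.} 274 (2018), 3003--3032.
\bibitem{Br} S. Brendle. The logarithmic Sobolev inequality for a submanifold in Euclidean space. \emph{Comm. Pure Appl. Math.} 75 (2022), 449--454.
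\bibitem{BD} N. Brosse and A. S. Dalalyan. Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514, 2026.
\bibitem{Ch} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143 (2009), 1--40.
\bibitem{CM} T. H. Colding and W. P. Minicozzi II. Generic mean curvature flow I; generic singularities. \emph{Ann. of Math.} 175 (2012), 755--833.
\bibitem{ERT} S. Esedo\={g}lu, S. Ruuth and R. Tsai. Diffusion generated motion using signed distance functions. \emph{J. Comput. Phys.} 229 (2010), 1017--1042.
\bibitem{ES} L. C. Evans and J. Spruck. Motion of level sets by mean curvature. I. \emph{J. Differential Geom.} 33 (1991), 635--681.
\bibitem{Fe} H. Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93 (1959), 418--491.
\bibitem{FILN} C. Fefferman, S. Ivanov, M. Lassas and H. Narayanan. Fitting a manifold of large reach to noisy data. arXiv:1910.05084.
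\bibitem{FILN2} C. Fefferman, S. Ivanov, M. Lassas and H. Narayanan. Fitting a manifold to data in the presence of large noise. arXiv:2312.10598, 2023.
\bibitem{FH} K. Fukunaga and L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. \emph{IEEE Trans. Inform. Theory} 21 (1975), 32--40.
\bibitem{GPVW} C. R. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman. Nonparametric ridge estimation. \emph{Ann. Statist.} 42 (2014), 1511--1545.
\bibitem{Ha} R. S. Hamilton. A matrix Harnack estimate for the heat equation. \emph{Comm. Anal. Geom.} 1 (1993), 113--126.
\bibitem{Hu} G. Huisken. Asymptotic behavior for singularities of the mean curvature flow. \emph{J. Differential Geom.} 31 (1990), 285--299.
\bibitem{LY} R. Li and Z. Yao. Curvature-driven manifold fitting under unbounded isotropic noise. arXiv:2601.10133, 2026.
\bibitem{MBO} B. Merriman, J. K. Bence and S. J. Osher. Motion of multiple junctions: a level set approach. \emph{J. Comput. Phys.} 112 (1994), 334--363.
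\bibitem{NP} I. Nourdin and G. Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.
\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22 (1994), 1679--1706.
\bibitem{Pi} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986, 167--241.
\bibitem{QY} W. Qiao and Z. Yao. Manifold fitting by log-density ridges under Gaussian noise. arXiv:2612.35270, 2026.
\bibitem{We} J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. \emph{J. Differential Geom.} 8 (1973), 135--152.
\bibitem{YSLY} Z. Yao, J. Su, B. Li and S.-T. Yau. Manifold fitting. arXiv:2304.07680, 2023.
\end{thebibliography}

\end{document}
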